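# Beyond the Tree-Like Window: Approximately Spectral Distances and a Bounded Cutoff Window on Every Ramanujan Graph of Fixed Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Arguments that translate shortest-path observations into Laplacian geometry usually stop where balls cease to be trees, far short of the distance at which random anchors lie. We pass this barrier using the spectrum alone. Fix $r\ge3$, let $G$ be any $r$-regular Ramanujan graph on $n$ nodes, and put $L=\log_{r-1}n$. We assume nothing about girth or symmetry, and we allow a slack of $L^{-2}$ in the eigenvalue bound, which admits random regular graphs.

For $t\le L-1$, the indicator matrix of distance $t$ equals an explicit polynomial in the Laplacian, up to relative squared error $O(1/(L-t))$. The non-backtracking random walk mixes from every start at time $L+O(1)$. This settles the bounded-window question left open by Lubetzky and Peres, previously answered under logarithmic girth. We also prove the variance conjecture of Nestoridi and Sarnak when $L-t\to\infty$ and, to any fixed accuracy, at all but boundedly many times $t<2L$. As an application, $\Theta(\log n)$ random distance observations are necessary and sufficient to locate a uniform source.

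## 1 Introduction

Distances to anchors and Laplacian eigenvectors are two standard ways to tell a graph model where a node is. A recent submission on graph neural processes (Anonymous, n.d.) combines them to locate a hidden source in a random regular graph. It converts observed distances into a spectral quantity and then decodes the source.

That conversion is proved up to radius $(\frac12-\epsilon)L$, where typical balls are trees. A random anchor falls within this radius with probability $O(n^{-1/2})$. The link is therefore missing at distance $L+O(1)$, where the observations are actually made.

The theory of Ramanujan graphs meets a similar obstacle. Its sharpest general results on non-backtracking walks assume logarithmic girth. The eigenvalue bound itself is only known to make most balls of radius $c\log\log n$ trees.

We therefore ask: *does an optimal spectral gap, with no other hypothesis, make walks behave as on a tree all the way to the typical distance?*

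It does, although balls of that radius may contain many cycles. Our contributions, all for fixed degree and under the eigenvalue bound of Assumption 1, are these:

1. **Distances are approximately spectral.** For $t\le L-1$, all but an $O(1/(L-t))$ fraction of non-backtracking walks of length $t$ are unique shortest paths. The distance-$t$ matrix is a Laplacian filter up to the same relative squared error (Theorem 5).
2. **The variance conjecture holds at almost every time.** The squared deviations from the conjectured value have a bounded sum over the entire conjectured range (Theorem 6).
3. **The cutoff window is bounded** for the non-backtracking walk, from every starting node (Theorem 7).
4. **Source localization takes $\Theta(\log n)$ observations** (Corollary 8). In particular, the constant-shot conclusion of Anonymous (n.d.) cannot hold.

## 2 Literature Review

### 2.1 Node Localization and Positional Encodings

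Li et al. (2020) analyzed distance encodings on random regular graphs. Anonymous (n.d.) posed the localization problem used here. Yan et al. (2026a,b) gave counting converses for combined distance and spectral codes. Their achievability results on random regular graphs use a Gaussian-wave surrogate or a collision hypothesis. Díaz et al. (2025) used entropy to bound the number of anchors in Erdős–Rényi graphs, and our lower bound is of the same kind.

### 2.2 Distances and Mixing on Ramanujan Graphs

Lubetzky and Sly (2010) proved that the non-backtracking walk on a random regular graph has a bounded cutoff window. For arbitrary Ramanujan graphs, Lubetzky and Peres (2016) obtained a window of $O(\log\log n)$. They and Sardari (2019) located typical distances to the same precision.

The closest work is Nestoridi and Sarnak (2021). They show that typical distances are $L+O(1)$, and that the window is bounded when the girth $g$ is at least $\delta L$. Their Conjecture 1.8 predicts the variance of the walk for all Ramanujan graphs and all $t<2L$. They verify it for $t<g/5$ under logarithmic girth, and announce it for certain arithmetic families. Our results use neither girth nor arithmetic.

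### 2.3 Cycles and the Spectral Radius

Abért et al. (2016) proved that most balls of radius $c\log\log n$ in a Ramanujan graph are trees. Lyons and Peres (2015) showed that random walk on an infinite Ramanujan graph spends a vanishing fraction of its time on short cycles. Propositions 3 and 4 are finite, quantitative statements in this spirit, at scale $\log n$.

Several of our tools are classical: the first-passage recursion on trees, the large sieve (Montgomery, 1978), and the Chebyshev bound on ball volumes (Lubotzky et al., 1988; Nestoridi and Sarnak, 2021). The test function in Proposition 4 is related to the radial functions of Nilli (1991) and to the square roots of walk distributions used by Ozawa (2020).

## 3 Preliminaries

### 3.1 Problem Setup and Notation

Fix $r\ge3$ and put $q=r-1$. Let $G=(V,E)$ be a connected simple $r$-regular graph on $n$ nodes, and let $L=\log_q n$. We write $\mathrm{SPD}$ for shortest-path distance and $B(x,\rho)$ for a ball. Constants $c,C>0$ and implied constants depend only on $r$. Throughout, $n$ is large in terms of $r$.

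In the localization problem, the source $v_0$ and the anchors $v_1,\dots,v_k$ are independent uniform nodes. A decision rule sees $G$, the anchors and the values $\mathrm{SPD}(v_i,v_0)$. Its risk is the probability that it does not output $v_0$.

### 3.2 Distances and Laplacian Filters

Let $A$ be the adjacency matrix and $\hat A=A/(2\sqrt q)$. The normalized Laplacian is $I-A/r$. Any polynomial in $\hat A$ is thus a Laplacian filter, independent of the signs and bases chosen for eigenvectors.

Set $D_t(x,y)=\mathbf 1\{\mathrm{SPD}(x,y)=t\}$. Let $A_t(x,y)$ count non-backtracking walks of length $t$ from $x$ to $y$. For $t\ge1$, each row of $A_t$ sums to $N_t=rq^{t-1}$. We denote the non-backtracking random walk by $(X_t)$.

The following facts are standard (see Nestoridi and Sarnak, 2021, Sections 4 and 6). Let $T_t,U_t$ be the Chebyshev polynomials, with $U_{-1}=0$. Put $P_0=1$ and $P_t=U_t-U_{t-2}/q$. With $\omega(\theta)=1-e^{-2i\theta}/q$,

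$$A_t=q^{t/2}P_t(\hat A),\qquad P_t(\cos\theta)=\frac{\operatorname{Im}\big(\omega(\theta)e^{i(t+1)\theta}\big)}{\sin\theta}\quad(t\ge1).\tag{1}$$

The $P_t$ are orthogonal for the Kesten–McKay probability measure, with squared norm $r/q$ for $t\ge1$. In the variable $\theta\in[0,\pi]$, that measure has density at most $C\sin^2\theta$.

Counting paths in the $r$-regular tree gives, for $1\le s\le t$, the polynomial identity

$$A_sA_t=A_{s+t}+\sum_{j=1}^{s-1}(q-1)q^{j-1}A_{s+t-2j}+\begin{cases}q^sA_{t-s},&s<t,\\ N_tI,&s=t.\end{cases}\tag{2}$$

### 3.3 The Graph Class

The eigenvalues $r$ and, in the bipartite case, $-r$ are called *trivial*.

**Assumption 1.** *Every nontrivial eigenvalue of $A$ has absolute value at most $2\sqrt q+L^{-2}$.*

Ramanujan graphs satisfy this by definition. Uniformly random $r$-regular graphs satisfy it with probability $1-o(1)$, since their nontrivial eigenvalues are at most $2\sqrt q+n^{-2/3+o(1)}$ in absolute value (Huang et al., 2024, Theorem 1.1).

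Assumption 1 implies, for every $f:V\to\mathbb R$,

$$\langle f,Af\rangle\le(2\sqrt q+L^{-2})\|f\|_2^2+\frac rn\Big(\sum_xf(x)\Big)^2.\tag{3}$$

Define $\tau>0$ by $2\sqrt q\cosh\tau=2\sqrt q+3L^{-2}$, so that $\tau=\Theta(1/L)$. At every nontrivial eigenvalue of $\hat A$,

$$|T_m|\le e^{m\tau},\qquad |U_m|\le(m+1)e^{m\tau}.\tag{4}$$

## 4 Theoretical Analysis

Assumption 1 is in force in every statement below. Appendix A contains the proofs.

### 4.1 Regime and Technical Ingredients

We measure closed walks by

$$w_m=\frac{\operatorname{tr}A_m}{n\,q^{m/2}}=\frac1n\operatorname{tr}P_m(\hat A)\ge0,\qquad \sigma_M=\sum_{\substack{1\le m\le M\\ m\equiv M\ (\mathrm{mod}\ 2)}}w_m.$$

Let $\sigma'_M$ be the part of $\sigma_M$ contributed by the nontrivial eigenvalues, with $\sigma'_0=0$. Then

$$\sigma_M-\sigma'_M=O(q^{M/2}/n).\tag{5}$$

The first ingredient takes the place of a girth assumption.

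**Lemma 1.** $\displaystyle\sum_{1\le m\le L/8}w_m\le C/L.$

Assign to each eigenvalue $\lambda_j$ of $A$ an angle $\theta_j\in[0,\pi]$ by $\lambda_j=2\sqrt q\cos\theta_j$. Eigenvalues above $2\sqrt q$ get angle $0$, and those below $-2\sqrt q$ get angle $\pi$.

**Proposition 2.** *For every $\theta_*\in[0,\pi]$,*

$$\#\{j:|\theta_j-\theta_*|\le1/L\}\le\frac{Cn}{L}\Big(\sin\theta_*+\frac1L\Big)^2.$$

In particular, every eigenspace has dimension $O(n/\log n)$, and only $O(n/\log^3n)$ eigenvalues lie within $L^{-2}$ of $\pm2\sqrt q$. This control lets us extend Lemma 1 to lengths close to $2L$.

**Proposition 3.** *For every integer $1\le t\le L-1$,*

$$\sum_{m=1}^{2t}w_m\le\frac{C}{L-t}.$$

*Moreover, $\sum_{1\le M\le4L}(\sigma'_M)^2\le C$.*

These estimates average over the starting node. The next one holds for each start separately.

**Proposition 4.** *Fix $X_0=u$ and an integer $1\le R\le L/3$. Put $\ell=\lfloor L\rfloor-2R$. There is a map $\mathrm{par}:V\to V$ such that*

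$$\sum_{t=R}^{\ell}\Pr\big(X_{t-1}\ne\mathrm{par}(X_t)\big)\le\frac CR.$$

### 4.2 Main Theoretical Results

**Theorem 5 (Distances are approximately spectral).** *For every integer $1\le t\le L-1$,*

$$\big\|D_t-q^{t/2}P_t(\hat A)\big\|_F^2\le\frac{C}{L-t}\,nN_t.$$

*With probability at least $1-C/(L-t)$, a non-backtracking walk of length $t$ from a uniform node is the unique shortest path between its endpoints.*

When $L-t$ is a large constant, a positive fraction of all node pairs are at distance $t$. The theorem therefore reaches distances that random anchors actually produce.

Let $\mu_{x,t}$ be the law of $X_t$ given $X_0=x$. Let $\bar\mu_{x,t}$ be uniform on $V$ or, if $G$ is bipartite, uniform on the side containing $X_t$. Define

$$V_t=\frac{N_t}{n}\sum_x\|\mu_{x,t}-\bar\mu_{x,t}\|_2^2,\qquad d(t)=\max_x\|\mu_{x,t}-\bar\mu_{x,t}\|_{\mathrm{TV}}.$$

Nestoridi and Sarnak conjecture that $V_t\to1$ along any sequence of Ramanujan graphs when $t<2L$.

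**Theorem 6 (Variance).** *For $1\le t\le L-1$ we have $|V_t-1|\le C/(L-t)$. Moreover,*

$$\sum_{1\le t\le2L}(V_t-1)^2\le C.$$

*Hence, for every $\delta>0$, at most $C/\delta^2$ times $t\le2L$ satisfy $|V_t-1|>\delta$.*

**Theorem 7 (Bounded cutoff window).** *For integers $t\ge1$,*

$$d(t)\ge1-3q^{t-L},\qquad\text{and}\qquad d(t)\le\frac{C}{t-L}\quad\text{if }t>L.$$

**Corollary 8 (Source localization).**

*(i) For $k\ge1$, every decision rule has risk at least $1-Ck/\log n$.*

*(ii) If $k\ge C\log n$, outputting any node consistent with the observations has risk at most $C/\log n$.*

**Remark 9.** Part (i) covers rules that use any positional encoding computed from $G$. It therefore excludes the conclusion of Theorem 7(ii) in Anonymous (n.d.). The proof given there applies its distance conversion to anchors outside the radius where that conversion was established.

## Limitations

**The variance conjecture is not fully resolved.** At each fixed accuracy, Theorem 6 permits a bounded number of exceptional times between $L-O(1)$ and $2L$. We cannot exclude them.

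**Degree and rates.** The degree is fixed and the constants are not optimized. We do not know whether the rates $1/|L-t|$ are sharp.

**Spectral dimension.** The filter in Theorem 5 uses the whole spectrum, although it can be applied with $t$ sparse matrix-vector products. We make no claim for encodings truncated to a few eigenvectors, and we report no experiments.

## References

M. Abért, Y. Glasner, and B. Virág. 2016. The measurable Kesten theorem. *Annals of Probability*, 44(3):1601–1646.

Anonymous. n.d. Resolving node identifiability in graph neural processes via Laplacian spectral encodings. ACL submission.

J. Díaz, H. Hartle, and C. Moore. 2025. The metric dimension of sparse random graphs. arXiv:2504.21244.

J. Huang, T. McKenzie, and H.-T. Yau. 2024. Ramanujan property and edge universality of random regular graphs. arXiv:2412.20263.

P. Li, Y. Wang, H. Wang, and J. Leskovec. 2020. Distance encoding: Design provably more powerful neural networks for graph representation learning. *NeurIPS*, 33:4465–4478.

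E. Lubetzky and Y. Peres. 2016. Cutoff on all Ramanujan graphs. *Geometric and Functional Analysis*, 26(4):1190–1216.

E. Lubetzky and A. Sly. 2010. Cutoff phenomena for random walks on random regular graphs. *Duke Mathematical Journal*, 153(3):475–510.

A. Lubotzky, R. Phillips, and P. Sarnak. 1988. Ramanujan graphs. *Combinatorica*, 8(3):261–277.

R. Lyons and Y. Peres. 2015. Cycle density in infinite Ramanujan graphs. *Annals of Probability*, 43(6).

H. L. Montgomery. 1978. The analytic principle of the large sieve. *Bulletin of the AMS*, 84(4).

E. Nestoridi and P. Sarnak. 2021. Bounded cutoff window for the non-backtracking random walk on Ramanujan graphs. arXiv:2103.15176.

A. Nilli. 1991. On the second eigenvalue of a graph. *Discrete Mathematics*, 91(2):207–210.

N. Ozawa. 2020. An entropic proof of cutoff on Ramanujan graphs. *Electronic Communications in Probability*, 25, paper 77.

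N. T. Sardari. 2019. Diameter of Ramanujan graphs and random Cayley graphs. *Combinatorica*, 39(2):427–446.

Z. Yan, Z. Xie, C. Liu, Y. Lv, and R. Duan. 2026a. Information-theoretic limits of node localization under hybrid graph positional encodings. arXiv:2603.25030.

Z. Yan, Y. Li, H. Li, Z. Xie, C. Liu, Z. Tu, and Y. Wang. 2026b. Converse and collision-based achievability for node localization with hybrid distance-spectral graph positional encodings. arXiv:2608.30152.

## A Proofs for Section 4

### A.1 Green functions of balls

*Proof of Lemma 1.* Put $K=\lfloor L/8\rfloor$, $\Lambda=2\sqrt q\cosh\tau$ and $\kappa=2\cosh\tau-2=O(L^{-2})$.

For $0\le\rho\le4K$, the ball $B(x,\rho)$ has at most $3\sqrt n$ nodes. By (3), its induced adjacency matrix $A'$ has spectral radius at most $\Lambda-L^{-2}$. Let $g_\rho(y,x)$ be the $(y,x)$ entry of $(\Lambda-A')^{-1}$, and zero for $y$ outside the ball. It is the sum of $\Lambda^{-1-\text{length}}$ over walks from $y$ to $x$ inside the ball.

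Write $g_\rho(x)=g_\rho(x,x)$ and $f_\rho(y,x)=g_\rho(y,x)/g_\rho(x)$. Then $f_\rho(y,x)$ is the sum of $\Lambda^{-\text{length}}$ over those walks that visit $x$ only at their end. In particular it is nondecreasing in $\rho$. Cutting the walks counted by $g_\rho(z,x)$ at their first visit to $y$, and dividing by $g_\rho(x)$, gives

$$f_\rho(z,x)\ge f_{\rho-j}(z,y)\,f_\rho(y,x)\qquad\text{if }\mathrm{SPD}(x,y)\le j\le\rho.\tag{6}$$

**Step 1: a recursion on directed edges.** For $y\sim x$, set $\chi_\rho(y,x)=\sqrt q\,f_\rho(y,x)$. The resolvent equation at $x$ reads

$$\frac{\sqrt q}{g_\rho(x)}=q(2+\kappa)-\sum_{y\sim x}\chi_\rho(y,x).\tag{7}$$

The left side is positive, so $\chi_\rho\le3q$. For $\rho\ge1$, the resolvent equation at $y$ is

$$\Lambda f_\rho(y,x)=1+\sum_{z\sim y,\,z\ne x}f_\rho(z,x).$$

Applying (6) with $j=1$ yields

$$2+\kappa\ge\frac1{\chi_\rho(y,x)}+\frac1q\sum_{z\sim y,\,z\ne x}\chi_{\rho-1}(z,y).\tag{8}$$

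The numbers $\psi_\rho=\sinh(\rho\tau)/\sinh((\rho+1)\tau)$ satisfy $\psi_0=0$ and $1/\psi_\rho+\psi_{\rho-1}=2+\kappa$. By induction, $\chi_\rho\ge\psi_\rho$ on every edge. Also $\psi_\rho=1-O(1/L)$ for $\rho\ge K$.

**Step 2: the recursion is nearly tight.** Let $\mathbb E$ denote a uniform average, over directed edges or nodes as appropriate. Put $m_\rho=\mathbb E\chi_\rho-1$. Average (8), and use $1/\chi+\chi-2=(\chi-1)^2/\chi$ together with $\chi_\rho\le3q$:

$$m_\rho^2\le\mathbb E(\chi_\rho-1)^2\le3q\,(\kappa+m_\rho-m_{\rho-1}).\tag{9}$$

We claim that $m_{3K}\le C/L$. This is clear if $m_{3K}\le\sqrt{6q\kappa}$. Otherwise, monotonicity and (9) give, for $3K<\rho\le4K$,

$$m_\rho m_{\rho-1}\le m_\rho^2\le6q(m_\rho-m_{\rho-1}).$$

Thus $1/m_{\rho-1}-1/m_\rho\ge1/(6q)$. Summing gives $m_{3K}\le6q/K$, proving the claim.

Step 1 gives $m_{2K}\ge-C/L$. Sum (9) over $2K<\rho\le3K$ and use monotonicity of $\chi_\rho$. This gives $K\,\mathbb E(\chi_{2K}-1)_+^2\le C/L$.

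From now on take $\rho=2K$, and put $\xi(x)=\sum_{y\sim x}(\chi_\rho(y,x)-1)_+$. We have shown that

$$\mathbb E\,\xi^2\le C/L^2.\tag{10}$$

**Step 3: a bound at every node.** Let $t\le K$. The vector $T_t(\hat A)\delta_x$ is supported on $B(x,t)$, and its entries sum to $(q^{t/2}+q^{-t/2})/2$. By (4), its squared norm is at most $C+2q^t/n=O(1)$. Cauchy–Schwarz gives $|B(x,t)|\ge cq^t$. Therefore

$$\sum_{y\in B(x,K)}q^{-\mathrm{SPD}(x,y)}\ge(1-1/q)\sum_{t=0}^Kq^{-t}|B(x,t)|\ge cL.$$

If $\mathrm{SPD}(x,y)=t\le K$, applying (6) along a shortest path gives

$$f_\rho(y,x)\ge q^{-t/2}\psi_\rho\cdots\psi_{\rho-t+1}=q^{-t/2}\frac{\sinh((\rho+1-t)\tau)}{\sinh((\rho+1)\tau)}\ge cq^{-t/2}.$$

Since $\Lambda-A'\succeq L^{-2}I$, it follows that

$$cL\,g_\rho(x)^2\le\sum_yg_\rho(y,x)^2=\big((\Lambda-A')^{-2}\big)_{xx}\le L^2g_\rho(x).$$

Hence $g_\rho(x)\le CL$ for every $x$.

**Step 4: comparison with the tree.** Put $g_*=\sqrt q/(q-1)$. By (7), $\sqrt q/g_\rho(x)\ge q-1-\xi(x)$. So $g_\rho(x)\le g_*(1+2\xi(x))$ whenever $\xi(x)\le1/2$. By (10), the remaining nodes form an $O(L^{-2})$ fraction, and Step 3 applies to them. Thus

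$$\mathbb E\,g_\rho\le g_*+C/L.\tag{11}$$

In the radius-$\rho$ ball of the $r$-regular tree, the Green function between the root and a node at depth $m$ is

$$\gamma_m=\gamma_0\,q^{-m/2}\frac{\sinh((\rho+1-m)\tau)}{\sinh((\rho+1)\tau)},\qquad \gamma_0=\frac{\sqrt q}{q(2+\kappa)-r\psi_\rho}\ge g_*-\frac CL,$$

as substitution into the resolvent equation shows.

View this tree as the universal cover of $G$, rooted above $x$. Walks from the root inside its ball project injectively to walks in $B(x,\rho)$, and $x$ has $A_m(x,x)$ lifts at depth $m$. Hence

$$g_\rho(x)\ge\sum_{m=0}^K\gamma_mA_m(x,x)\ge g_*-\frac CL+c\sum_{m=1}^Kq^{-m/2}A_m(x,x).$$

Average over $x$ and compare with (11). ∎

### A.2 Counting eigenvalues

We use the normalized Fejér kernel

$$F_H(s)=\Big(\frac{\sin(Hs/2)}{H\sin(s/2)}\Big)^2=\sum_{|j|<H}\frac{H-|j|}{H^2}e^{ijs}.$$

It is at least $1/2$ for $|s|\le1/H$, and at most $C(1+H|s|)^{-2}$ for $|s|\le\pi$.

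*Proof of Proposition 2.* Take $H=\lfloor L/16\rfloor$ and define a polynomial $Q$ by

$$Q(\cos\theta)=F_H(\theta-\theta_*)+F_H(\theta+\theta_*).$$

Then $p=Q^2$ is nonnegative on $\mathbb R$ and has degree at most $L/8$. For $\theta\in[0,\pi]$ we have $p(\cos\theta)\le C(1+L|\theta-\theta_*|)^{-4}$. Also $p(\cos\theta)\ge1/4$ when $|\theta-\theta_*|\le1/L$.

Expand $p=\sum_mp_mP_m$. Orthogonality and the bound $|P_m(\cos\theta)|\le2/\sin\theta$ give

$$p_0\le C\int_0^\pi p(\cos\theta)\sin^2\theta\,d\theta,\qquad |p_m|\le C\int_0^\pi p(\cos\theta)\sin\theta\,d\theta.$$

By Lemma 1,

$$\frac1n\operatorname{tr}p(\hat A)=p_0+\sum_{m\ge1}p_mw_m\le C\int_0^\pi p(\cos\theta)\Big(\sin\theta+\frac1L\Big)^2d\theta\le\frac CL\Big(\sin\theta_*+\frac1L\Big)^2.$$

The last step uses $\sin\theta+1/L\le(\sin\theta_*+1/L)(1+L|\theta-\theta_*|)$. This proves the count for eigenvalues in $[-2\sqrt q,2\sqrt q]$.

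For $\theta_*=0$, the Chebyshev coefficients of $Q$ are nonnegative, so $Q\ge2$ on $[1,\infty)$. The same trace bound shows that $O(n/L^3)$ eigenvalues exceed $2\sqrt q$. The choice $\theta_*=\pi$ treats those below $-2\sqrt q$. These additional eigenvalues fit within the claimed bound for every $\theta_*$. ∎

### A.3 Extension to the full range

*Proof of Proposition 3.* Call $j$ *inner* if $\theta_j\in[1/L,\pi-1/L]$. By Proposition 2, there are $O(n/L^3)$ other indices. By (4), the nontrivial ones among them contribute $O(L^2\cdot L^{-3})=O(1/L)$ to $\sigma'_M$ for $M\le4L$.

Let $m_0\in\{1,2\}$ have the parity of $M$. Summing the geometric series in (1) gives

$$\sum_{m=m_0,m_0+2,\dots,M}P_m(\cos\theta)=\frac{\operatorname{Re}\big(\omega(\theta)e^{im_0\theta}\big)-\operatorname{Re}\big(\omega(\theta)e^{i(M+2)\theta}\big)}{2\sin^2\theta}.$$

Consequently there are numbers $I_1,I_2$ such that, for $1\le M\le4L$,

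$$\sigma'_M=I_{m_0}-\operatorname{Re}Z_M+O(1/L),\qquad Z_M=\frac1n\sum_{j\text{ inner}}\frac{\omega(\theta_j)e^{i(M+2)\theta_j}}{2\sin^2\theta_j}.\tag{12}$$

Let $\nu$ put mass $1/(n\sin^2\theta_j)$ at $\theta_j$ for each inner $j$. By Proposition 2, every interval of length $1/L$ has $\nu$-mass at most $C/L$. We draw two consequences.

First, let $1\le H\le L$, and let $Y$ be the sum of two independent uniform elements of $\{0,\dots,H-1\}$. Then

$$|\mathbb EZ_{M+2Y}|\le\int F_H(2\theta)\,d\nu\le\int\min\{1,(H\sin\theta)^{-2}\}\,d\nu\le\frac CH.\tag{13}$$

Second, with $H'=\lceil8L\rceil$, expanding the squares gives

$$\frac12\sum_{1\le M\le4L}|Z_M|^2\le\sum_{|M|<H'}\Big(1-\frac{|M|}{H'}\Big)|Z_M|^2\le H'\iint F_{H'}(\theta-\theta')\,d\nu\,d\nu\le C.\tag{14}$$

For $M\le L/8$, Lemma 1 and (5) give $\sigma'_M=O(1/L)$. Average (12) at $M=m_0+2Y$ with $H=\lfloor L/32\rfloor$. By (13), $I_{m_0}=O(1/L)$. Therefore

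$$\sigma'_M=-\operatorname{Re}Z_M+O(1/L)\qquad(1\le M\le4L).\tag{15}$$

Together with (14), this proves the second assertion.

For the first, put $s=L-t$ and $H=\lceil s/4\rceil$, and let $M\in\{2t-1,2t\}$. Then $M+2Y\le2L-s$. Since every $w_m$ is nonnegative, (5), (13) and (15) give

$$\sigma_M\le\mathbb E\,\sigma_{M+2Y}\le C\big(q^{-s/2}+1/s+1/L\big)\le C/s.$$

Add the bounds for the two values of $M$. ∎

### A.4 Distances and variance

*Proof of Theorem 5.* Let $S$ count ordered pairs of distinct non-backtracking walks with the same start and the same end, the first of length $t$ and the second of length at most $t$. Then

$$S=\operatorname{tr}A_t^2-nN_t+\sum_{s=0}^{t-1}\operatorname{tr}(A_sA_t).$$

Apart from the term $N_tI$, the coefficient of $A_{s+t-2j}$ in (2) is at most $q^j$. So Proposition 3 gives

$$S\le n\sum_{s=0}^tq^{(s+t)/2}\sum_{m=1}^{2t}w_m\le\frac{C\,nN_t}{L-t}.$$

There are $nN_t$ non-backtracking walks of length $t$. Each one that is not a unique shortest path is the first member of a pair counted by $S$. This proves the second assertion.

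For the first, fix $(x,y)$ and put $a=A_t(x,y)$.

- If $\mathrm{SPD}(x,y)=t$, the pair contributes $a(a-1)\ge(a-1)^2$ to $S$.
- If $\mathrm{SPD}(x,y)<t$, it contributes at least $a(a-1)+a=a^2$.
- If $\mathrm{SPD}(x,y)>t$, then $a=D_t(x,y)=0$.

Hence $\|A_t-D_t\|_F^2\le S$. ∎

*Proof of Theorem 6.* The measure $\bar\mu_{x,t}$ is the projection of $\mu_{x,t}$ onto the trivial eigenvectors. Therefore

$$V_t=\frac qr\cdot\frac1n\sum_{\lambda_j\text{ nontrivial}}P_t\Big(\frac{\lambda_j}{2\sqrt q}\Big)^2.$$

By (2), $P_t^2=r/q+P_{2t}+(1-1/q)\sum_{j=1}^{t-1}P_{2j}$. Thus

$$V_t-1=\frac qr\Big(\sigma'_{2t}-\frac1q\sigma'_{2t-2}\Big)+O(1/n).$$

The square-sum bound follows from the second assertion of Proposition 3. The pointwise bound follows from its first assertion and (5), since $q^{t-L}\le C/(L-t)$. ∎

### A.5 Walks from an arbitrary node

*Proof of Proposition 4.* Let $h_t$ rise linearly from $0$ at $t=0$ to $1$ at $t=R$, equal $1$ until $t=\ell$, and fall linearly to $0$ at $t=\ell+R$. Set $h_t=0$ afterwards. Then $\sum_t(h_t-h_{t-1})^2=2/R$.

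For a directed edge $e=(x,y)$, let $\bar e$ be its reverse and put $p_t(e)=\Pr(X_{t-1}=x,X_t=y)$. Define nonnegative numbers by

$$\alpha_e^2=\sum_{t\ge1}h_t^2p_t(e),\qquad \beta_e^2=\sum_{t\ge1}h_{t-1}^2p_t(e),\qquad f(y)^2=\sum_th_t^2\Pr(X_t=y).$$

Thus $f(y)^2=\sum_{e\text{ into }y}\alpha_e^2$, and $\sum_e\alpha_e^2=\sum_e\beta_e^2=\|f\|_2^2\le L$.

**Step 1: an identity on each edge.** For $t\ge1$, the non-backtracking rule says that $\Pr(X_t=x)=q\,p_{t+1}(e)+p_t(\bar e)$. Since $h_0=0$,

$$f(x)^2=q\beta_e^2+\alpha_{\bar e}^2,\qquad f(y)^2=\alpha_e^2+q\beta_{\bar e}^2.\tag{16}$$

Multiplying these gives

$$f(x)^2f(y)^2=q(\alpha_e\beta_e+\alpha_{\bar e}\beta_{\bar e})^2+(q\beta_e\beta_{\bar e}-\alpha_e\alpha_{\bar e})^2.\tag{17}$$

For the undirected edge $xy$, define

$$\Gamma_{xy}=f(x)f(y)-\sqrt q\,(\alpha_e\beta_e+\alpha_{\bar e}\beta_{\bar e}),\qquad \Delta_{xy}=(\alpha_e-\beta_e)^2+(\alpha_{\bar e}-\beta_{\bar e})^2.$$

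By (17), $\Gamma_{xy}\ge0$.

**Step 2: both quantities have small sums.** The triangle inequality in $\ell^2$ gives $(\alpha_e-\beta_e)^2\le\sum_t(h_t-h_{t-1})^2p_t(e)$. Hence $\sum_{xy\in E}\Delta_{xy}\le2/R$.

Since $X_t$ takes at most $N_t$ values,

$$\sum_xf(x)\le\sum_{t=1}^{\ell+R}\sum_x\sqrt{\Pr(X_t=x)}\le\sum_{t=1}^{\ell+R}\sqrt{N_t}\le C\sqrt{nq^{-R}}.$$

Using $2\alpha\beta=\alpha^2+\beta^2-(\alpha-\beta)^2$ and then (3), we get

$$2\sum_{xy\in E}\Gamma_{xy}=\langle f,Af\rangle-2\sqrt q\,\|f\|_2^2+\sqrt q\sum_{xy\in E}\Delta_{xy}\le\frac1L+Cq^{-R}+\frac{2\sqrt q}R\le\frac CR.$$

**Step 3: little mass crosses an edge in both directions.** We claim that

$$\min(\alpha_e,\alpha_{\bar e})^2\le C(\Gamma_{xy}+\Delta_{xy}).\tag{18}$$

We may assume that the left side exceeds $100\Delta_{xy}$. Then $\beta_e/\alpha_e$ and $\beta_{\bar e}/\alpha_{\bar e}$ lie in $[0.9,1.1]$. As $q\ge2$, we have $q\beta_e\beta_{\bar e}-\alpha_e\alpha_{\bar e}\ge0.6\,\alpha_e\alpha_{\bar e}$. By (16), $f(x)f(y)\le C\max(\alpha_e,\alpha_{\bar e})^2$. So (17) gives

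$$\Gamma_{xy}\ge\frac{(0.6\,\alpha_e\alpha_{\bar e})^2}{2f(x)f(y)}\ge c\min(\alpha_e,\alpha_{\bar e})^2,$$

which proves (18).

**Step 4: the map.** Let $\mathrm{par}(y)$ be the tail of an edge into $y$ with the largest value of $\alpha$. For any other edge $e=(x,y)$ into $y$, (16) gives $q\beta_{\bar e}^2=f(y)^2-\alpha_e^2\ge\alpha_e^2$. Since $\beta_{\bar e}\le\alpha_{\bar e}+\sqrt{\Delta_{xy}}$,

$$\alpha_e\le\sqrt q\,\big(\min(\alpha_e,\alpha_{\bar e})+\sqrt{\Delta_{xy}}\big).$$

By (18) and Step 2, the sum of $\alpha_e^2$ over all such edges is at most $C/R$. That sum equals $\sum_th_t^2\Pr(X_{t-1}\ne\mathrm{par}(X_t))$, and $h_t=1$ on $[R,\ell]$. ∎

*Proof of Theorem 7.* The law $\mu_{x,t}$ is supported on at most $N_t$ nodes. Their $\bar\mu_{x,t}$-mass is at most $2N_t/n\le3q^{t-L}$, which gives the lower bound.

For the upper bound, put $s=t-L$ and $R=\lfloor s/2\rfloor$. We may assume $R\ge1$. Since $n$ is large, $e^\tau\le q^{1/20}$.

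If $R>L/3$, then $t\le3s$. Cauchy–Schwarz, (1) and (4) give $d(t)\le C(t+1)e^{t\tau}q^{-s/2}\le C/s$.

Otherwise, fix a start $u$ and apply Proposition 4. Let $\mathcal E$ be the event that $X_{i-1}=\mathrm{par}(X_i)$ for all $R\le i\le\ell$. Then $\Pr(\mathcal E^c)\le C/R$. On $\mathcal E$, the node $X_\ell$ determines $X_R,\dots,X_\ell$, so

$$\nu_+(y):=\Pr(\mathcal E,\,X_\ell=y)\le q^{R-\ell}\le q^{3R+1}/n.$$

The measure $\nu_-(x):=\Pr(\mathcal E,\,X_{\ell-1}=x)$ obeys the same bound multiplied by $r$. Both have mass at most one, so $\|\nu_\pm\|_2\le Cq^{3R/2}/\sqrt n$.

The vector that counts, by endpoint, the $j$-step non-backtracking continuations of an edge $(x,y)$ is

$$W_j=q^{j/2}U_j(\hat A)\delta_y-q^{(j-1)/2}U_{j-1}(\hat A)\delta_x.$$

Indeed, both sides agree for $j=0,1$ and satisfy $W_{j+1}=AW_j-qW_{j-1}$.

Take $j=t-\ell\ge4R$. By the Markov property on directed edges,

$$\Pr(\mathcal E,\,X_t=\cdot)=q^{-j/2}U_j(\hat A)\nu_+-q^{-(j+1)/2}U_{j-1}(\hat A)\nu_-.$$

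The projection of this vector onto the trivial eigenvectors is $\Pr(\mathcal E)\,\bar\mu_{u,t}$. By (4) and Cauchy–Schwarz, the remainder has $\ell^1$ norm at most

$$C(j+1)\,q^{-0.45j+1.5R}\le C(j+1)\,q^{-0.075j}\le C/R.$$

Adding $\Pr(\mathcal E^c)$ gives $d(t)\le C/R\le C'/s$. ∎

### A.6 Source localization

*Proof of Corollary 8(i).* For a fixed anchor $a$, the function $\mathrm{SPD}(a,\cdot)$ changes by at most one along each edge. By the spectral gap, its variance under the uniform measure is at most $r/(2(r-\lambda_2))\le C$, where $\lambda_2$ is the second largest eigenvalue of $A$.

An integer random variable with bounded variance has bounded entropy. Given the anchors, the observations therefore have entropy at most $Ck$. Fano's inequality bounds the success probability by $(Ck+\log2)/\log n$. ∎

*Proof of Corollary 8(ii).* Let $R$ be a large constant and $\ell=\lfloor L\rfloor-2R$. Call $u$ *good* if $A_m(u,u)=0$ for $1\le m\le2R+2$. By Lemma 1, all but $O(n/L)$ nodes are good. Fix a good $u$ and a breadth-first tree rooted at it, and start the walk at $u$.

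**The walk usually follows the tree.** It cannot leave the tree by time $R+1$. Indeed, two distinct non-backtracking walks from $u$ of length at most $R+1$ with a common end would yield a closed non-backtracking walk at $u$ of length at most $2R+2$.

A first exit at a time $t\in[R+2,\ell]$ is determined by its last edge $e=(z,y)$ and has probability $1/N_t$. The tree edge $e'\ne e$ into $y$ is traversed at time $\mathrm{SPD}(u,y)\in[t-2,t]$ with probability at least $1/N_t$. One of $e,e'$ does not start at $\mathrm{par}(y)$, and we charge the exit to that edge.

Each edge is charged at most $r$ times. By Proposition 4, the walk leaves the tree by time $\ell$ with probability at most $rC/R$. Fix $R$ so that this is at most $1/(2q)$.

**Many nodes separate $u$ from any $v\ne u$.** Let $\mathcal A$ be the event that $\mathrm{SPD}(X_{\ell-1},v)=\ell-1$ and $\mathrm{SPD}(X_\ell,v)=\ell$. On $\mathcal A$ we have $\mathrm{SPD}(X_i,v)\ge i$ for all $i\le\ell$.

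Let $\zeta$ be the first time $i$ with $\mathrm{SPD}(X_i,v)\le i$. On $\mathcal A$, we have $1\le\zeta\le\ell-1$ and $\mathrm{SPD}(X_\zeta,v)=\zeta$. Given any such history, $X_\zeta$ has a neighbor at distance $\zeta-1$ from $v$. By minimality of $\zeta$, this neighbor is not $X_{\zeta-1}$. The walk steps there with probability $1/q$, and then $\mathcal A$ fails. Hence $\Pr(\mathcal A)\le1-1/q$.

So with probability at least $1/(2q)$, the walk follows the tree and one of $X_{\ell-1},X_\ell$ has different distances to $u$ and $v$. Any given node plays this role with probability at most $1/N_{\ell-1}$. At least $N_{\ell-1}/(2q)\ge cn$ nodes therefore separate $u$ from $v$.

By a union bound over $v$, the probability that $k$ random anchors leave a rival to $u$ is at most $ne^{-ck}$. This is at most $1/n$ for $k\ge C\log n$. Adding the probability $O(1/L)$ that the source is not good completes the proof. ∎
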